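# Sharp and Accelerated Rates for Loopless Stochastic Proximal Optimization under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loopless Stochastic Variance Reduced Proximal Point method (L-SVRP) minimizes an average of $n$ convex functions at a rate governed by their Hessian dissimilarity $\delta$, with no smoothness assumption. With $\mu$ the strong convexity constant and $\kappa=\delta/\mu$, its best known communication complexity is $\widetilde O(n+\min\{\kappa^2,n\kappa\})$. We improve this to $\widetilde O(n+\sqrt n\,\kappa)$ under weaker assumptions, and prove that no constant stepsize and refresh probability can do better. We then show that changing the stepsize at each refresh breaks this barrier. Without momentum, L-SVRP attains $\widetilde O(n+n^{0.607}\kappa^{0.787})$.

## 1 INTRODUCTION

Training a model on data held by $n$ clients leads to the problem

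$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where $f_i$ is the differentiable loss of client $i$. Communication is often the main cost, and it can be reduced when the losses have similar curvature. We write $\psi_i:=f_i-f$ and work under two assumptions.

**Assumption 1 (Hessian similarity).** For some $\delta>0$ and all $x,y\in\mathbb R^d$,

$$\frac1n\sum_{i=1}^n\|\nabla\psi_i(x)-\nabla\psi_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

**Assumption 2 (Convexity and quadratic growth).** Every $f_i$ is convex, and $X_*:=\operatorname{Argmin}f$ is nonempty. For some $\mu\ge0$ and all $x$,

$$F(x):=f(x)-f^*\ge\frac\mu2\operatorname{dist}(x)^2,$$

where $f^*=\min f$ and $\operatorname{dist}(x)$ is the distance from $x$ to $X_*$.

Khaled and Jin (2023) and Gasanov and Richtárik (2024) require every $f_i$ to be $\mu$-strongly convex, which implies Assumption 2. Throughout, $R:=\operatorname{dist}(x_0)$, and $\kappa:=\delta/\mu$ when $\mu>0$.

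### 1.1 Contributions

Gasanov and Richtárik (2024) proved that L-SVRP with refresh probability $p$ and stepsize $\Theta(p/\delta)$ needs $\widetilde O((1+\kappa)/p)$ iterations. Their experiments suggested that this bound is loose. We prove three results.

1. **A faster rate.** The stepsize can be as large as $\sqrt p/(4\delta)$, which gives $\widetilde O(1/p+\kappa/\sqrt p)$ iterations (Theorem 1). The rate for $\mu=0$ improves by the same factor $1/\sqrt p$.
2. **A matching lower bound.** For each $p$ and each $n\ge2$, a quadratic problem in $\mathbb R^4$ shows that no constant stepsize improves this linear rate by more than a constant factor (Theorem 2).
3. **Acceleration by stepsizes alone.** For every $\alpha\in(\alpha_*,1)$, where $\alpha_*:=\log_{1+\sqrt2}2\approx0.7864$, a stepsize schedule gives $\widetilde O(p^{-1}(1+\kappa\sqrt p)^\alpha)$ iterations (Theorem 3). To our knowledge, this is the first momentum-free guarantee under Assumption 1 that improves on the $\widetilde O(n+\sqrt n\kappa)$ communication complexity of Lin et al. (2023).

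Section 2 reviews the method and earlier work. Sections 3, 4 and 5 present the three results in turn. The longer proofs are in the appendix.

## 2 LOOPLESS PROXIMAL METHODS AND LONG STEPSIZES

### 2.1 The Method

Let $\operatorname{prox}_{\gamma g}(x):=\arg\min_v\{\gamma g(v)+\frac12\|v-x\|^2\}$. The following method is due to Khaled and Jin (2023).

> **Algorithm 1: L-SVRP**
>
> **Input:** $p\in(0,1]$, stepsizes $\gamma_k\ge0$, and $x_0=w_0\in\mathbb R^d$.
>
> For $k=0,1,2,\dots$:
> 1. Draw $i_k$ uniformly from $\{1,\dots,n\}$.
> 2. Set $x_{k+1}=\operatorname{prox}_{\gamma_kf_{i_k}}\big(x_k+\gamma_k\nabla\psi_{i_k}(w_k)\big)$.
> 3. Toss an independent coin. With probability $p$, *refresh* by setting $w_{k+1}=x_{k+1}$. Otherwise set $w_{k+1}=w_k$.

A refresh contacts all clients, so an iteration costs $\Theta(1+pn)$ communications in expectation. For $p=1/n$, iteration and communication complexities therefore have the same order. In Sections 3 and 4, $\gamma_k\equiv\gamma$.

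### 2.2 Known Rates

| Method | Analysis | Communication, up to logarithms |
|---|---|---|
| L-SVRP | Khaled and Jin (2023) | $n+\kappa^2$ |
| L-SVRP | Gasanov and Richtárik (2024) | $n+n\kappa$ |
| SVRS | Lin et al. (2023) | $n+\sqrt n\,\kappa$ |
| **L-SVRP, constant stepsize** | **Theorems 1 and 2** | $n+\sqrt n\,\kappa$ (tight) |
| **L-SVRP, scheduled stepsizes** | **Theorem 3** | $n+n^{0.607}\kappa^{0.787}$ |
| Catalyzed SVRP, AccSVRS (momentum) | Khaled and Jin (2023), Lin et al. (2023) | $n+n^{3/4}\sqrt\kappa$ |

The analysis of Richtárik et al. (2024) also scales with $\kappa^2$, while that of Traoré et al. (2023) needs smoothness. SVRS is a different method, in which one fixed client performs every proximal step. Wang (2026) randomizes that client for quadratic losses, and obtains a $\kappa^2$ term unless an outer Catalyst loop is added.

The methods in the last row add momentum, and Lin et al. (2023) show that their rate is nearly optimal in a proximal oracle model. We do not improve on that row. Our subject is what Algorithm 1 itself can achieve.

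### 2.3 Acceleration by Stepsizes

Altschuler and Parrilo (2025) accelerated gradient descent to the exponent $\alpha_*$ with their silver stepsize schedule. This exponent is optimal for predetermined gradient descent schedules on smooth convex functions (Ye and Liu, 2026; Jeong and Hong, 2026). Grimmer et al. (2024) and Zhang and Jiang (2024) developed rules for joining two schedules by a long step, and we borrow that idea.

Extensions cover deterministic proximal methods (Wang et al., 2024; Bok and Altschuler, 2024) and stochastic gradients on smooth problems (Bai and Zhou, 2026). Vernimmen and Glineur (2025) study how long steps react to inexact gradients. In our setting $f$ need not be smooth, its proximal operator is unavailable, and the sampling errors must be kept from accumulating across the levels of the schedule.

## 3 THEORETICAL ANALYSIS

Let $\mathbb E_k$ denote expectation conditional on the history before iteration $k$, and let $\bar x_{k+1}:=\mathbb E_k[x_{k+1}]$. We introduce a *virtual reference point* $z_k$, used only in the analysis. Let $z_0$ be the projection of $x_0$ onto $X_*$, and set

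$$z_{k+1}:=\begin{cases}\bar x_{k+1}&\text{if iteration }k\text{ refreshes},\\ z_k&\text{otherwise.}\end{cases}$$

Our Lyapunov function is

$$\Lambda_k:=\operatorname{dist}(x_k)^2+\|x_k-z_k\|^2+\frac12\|w_k-z_k\|^2+\frac{3\gamma}{p}F(z_k).$$

Note that $\Lambda_0=\frac52R^2$.

The plan is to pay for the drift away from the reference point by the decrease of $f$, as Allen-Zhu (2018) and Lin et al. (2023) do for other methods. For L-SVRP, the one-step inequality controls $f(\bar x_{k+1})$ rather than $f(x_{k+1})$. This is why we track $f(z_k)$ instead of $f(w_k)$.

### 3.1 Bounding the Effect of the Proximal Step

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $x^+$ result from one step with stepsize $\gamma>0$, iterate $x$ and reference point $w$. Put $\bar x=\mathbb Ex^+$ and $V=\mathbb E\|x^+-\bar x\|^2$. Then, for all fixed $u,y\in\mathbb R^d$,*

$$\mathbb E\|x^+-u\|^2+2\gamma(f(\bar x)-f(u))\le\|x-u\|^2-\tfrac12V+2\gamma^2\delta^2\|\bar x-w\|^2,\tag{2}$$

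$$\begin{aligned}\mathbb E\|x^+-u\|^2+2\gamma(f(y)-f(u))\le{}&\|x-u\|^2-2\gamma\langle\nabla f(y),x-y\rangle\\&+\gamma^2\|\nabla f(y)\|^2+\gamma^2\delta^2\|y-w\|^2.\end{aligned}\tag{3}$$

The proof is in Appendix B. Inequality (2) adapts the one-step bound of Gasanov and Richtárik (2024), which builds on Jiang et al. (2024). We keep the comparison point $u$ arbitrary. Inequality (3) is used in Section 5.

### 3.2 Bounding the Effect of the Refresh

Write $V_k=\mathbb E_k\|x_{k+1}-\bar x_{k+1}\|^2$, $Y_k=\|\bar x_{k+1}-z_k\|^2$ and $W_k=\|w_k-z_k\|^2$.

**Lemma 2.** *The iterates satisfy*

$$\begin{aligned}
\mathbb E_k\|x_{k+1}-z_{k+1}\|^2&=V_k+(1-p)Y_k=\mathbb E_k\|x_{k+1}-z_k\|^2-pY_k,\\
\mathbb E_kW_{k+1}&=(1-p)W_k+pV_k,\\
\mathbb E_kF(z_{k+1})&=(1-p)F(z_k)+pF(\bar x_{k+1}).
\end{aligned}$$

*Proof.* The pair $(w_{k+1},z_{k+1})$ equals $(x_{k+1},\bar x_{k+1})$ with probability $p$ and $(w_k,z_k)$ otherwise, and the coin is independent of $i_k$. Average over the coin and use $\mathbb E_k\|x_{k+1}-z_k\|^2=V_k+Y_k$. ∎

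### 3.3 Combining the Bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $p\in(0,1]$, and let $0<\gamma\le\sqrt p/(4\delta)$. Then*

$$\mathbb E_k\Lambda_{k+1}\le\Lambda_k-\gamma F(\bar x_{k+1}).$$

*If $\mu>0$, then also*

$$\mathbb E_k\Lambda_{k+1}\le\frac{\Lambda_k}{1+r},\qquad\text{where}\quad\frac1r=\frac2{\gamma\mu}+\frac5p .$$

The proof is in Appendix C.

### 3.4 Interpretation of the Results

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\mu>0$, and let $\gamma=\sqrt p/(4\delta)$. Then $\mathbb E\operatorname{dist}(x_K)^2\le\varepsilon$ whenever*

$$K\ge\Big(\frac6p+\frac{8\kappa}{\sqrt p}\Big)\log\frac{5R^2}{2\varepsilon}.$$

*Proof.* Theorem 1 gives $\mathbb E\operatorname{dist}(x_K)^2\le\frac52R^2\exp(-K/(1+1/r))$. Moreover, $1+1/r\le6/p+8\kappa/\sqrt p$. ∎

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\mu=0$, and let $\gamma=\sqrt p/(4\delta)$. Then*

$$\frac1K\sum_{k=1}^K\mathbb Ef(\bar x_k)-f^*\le\frac{10\,\delta R^2}{\sqrt p\,K}.$$

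*Proof.* Take expectations in the first inequality of Theorem 1, sum over $k$, and use $\Lambda_0=\frac52R^2$. ∎

**Remark 1.** For $p=1/n$, Corollary 1 gives $\widetilde O(n+\sqrt n\kappa)$. This order is never worse than either earlier bound for L-SVRP, and it is better than both when $\kappa\gg\sqrt n\gg1$. The bound of Gasanov and Richtárik (2024) corresponding to Corollary 2 is $O(\delta R^2/(pK))$.

## 4 TIGHTNESS FOR CONSTANT STEPSIZES

Fix $n\ge2$, $p\in(0,1]$ and $\mu,\delta>0$. The unit vectors $\sigma_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ sum to zero. For $x=(s,y,v)\in\mathbb R\times\mathbb R^2\times\mathbb R$, define

$$f_i(x)=\frac\mu2\|x\|^2+\frac{\delta}{2\sqrt p}\,\|y+\sqrt p\,s\,\sigma_i\|^2,\qquad x_0=(1,0,1).\tag{4}$$

Each $f_i$ is $\mu$-strongly convex, $\|\nabla^2f_i-\nabla^2f\|=\delta$ for every $i$, and the minimizer is $0$. Thus the instance also satisfies the stronger assumptions of earlier work.

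**Theorem 2.** *Run Algorithm 1 on (4) with any constant stepsize $\gamma>0$.*

*(a) If $\kappa\sqrt p\ge8$, then for all $K\ge1$,*

$$\mathbb E\|x_K\|^2\ge\frac1{25}\exp\Big(-\frac{40K\sqrt p}{\kappa}\Big)\|x_0\|^2 .$$

*(b) For any $\kappa$, there is $c_0>0$, independent of $K$, such that $\mathbb E\|x_K\|^2\ge c_0(1-p)^K$ for all $K\ge1$.*

Small stepsizes make slow progress in $v$, and large ones overshoot in $s$. Appendix D gives the proof.

**Corollary 3.** *Let $\kappa\ge12$. For every fixed $(\gamma,p)$, as $\varepsilon\to0$, reaching $\mathbb E\|x_K\|^2\le\varepsilon$ on (4) takes*

$$\Omega\Big(\Big(\frac1p+\frac\kappa{\sqrt p}\Big)\log\frac1\varepsilon\Big)\text{ iterations}\quad\text{and}\quad\Omega\Big((n+\sqrt n\kappa)\log\frac1\varepsilon\Big)\text{ expected communications}.$$

*Proof.* If $\kappa\sqrt p\ge8$, then $\kappa/\sqrt p\ge8/p$ and (a) applies. Otherwise $p<1/2$ and $\kappa/\sqrt p<8/p$, and we use (b) with $1-p\ge e^{-2p}$. Finally, $(1+pn)(1/p+\kappa/\sqrt p)\ge n+2\sqrt n\kappa$. ∎

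## 5 BEYOND CONSTANT STEPSIZES

The refreshes divide the iterations into *epochs*, each of which starts with $x=w$. The coins do not depend on the data, so the server can toss them in advance and learn the length $T$ of an epoch when it starts.

Call an epoch *active* if $T\ge1/(2p)$. Given positive *weights* $h_1,h_2,\dots$, we use

$$\gamma_k=\begin{cases}h_j/T&\text{throughout the }j\text{-th active epoch, of length }T,\\0&\text{in inactive epochs.}\end{cases}\tag{5}$$

Inactive epochs leave the iterate unchanged. An epoch is active with probability $(1-p)^{\lceil1/(2p)\rceil-1}\ge\frac12$. By Wald's identity, completing one more active epoch takes at most $2/p$ iterations in expectation.

From now on, Assumptions 1 and 2 hold, and we condition on all epoch lengths.

### 5.1 Blocks and Their Defect

For parameters $\zeta\in(0,1]$ and $C_0\in[1,2]$, set

$$\Delta=\delta\sqrt{2p},\qquad t=\zeta^2/\Delta,\qquad\eta=\zeta t .$$

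As in Davis and Drusvyatskiy (2019), we measure progress with the Moreau envelope. Define

$$\phi(x)=\min_v\Big\{f(v)+\frac{\|v-x\|^2}{2\eta}\Big\},\qquad G(x)=C_0\|\nabla\phi(x)\|^2 .$$

The algorithm never evaluates $\phi$.

**Definition 1.** A *block* $B$ is a finite list of positive weights. Its *size* $H$ is their sum. We say that $B$ has *defect* $\beta\ge0$ if the following holds for all $x,u\in\mathbb R^d$, all $h\ge t$ and all active epoch lengths. The point $x'$ reached from $x$ by running active epochs with weights $(h,B)$ satisfies

$$\begin{aligned}&\mathbb E\big[\|x'-u\|^2+2H(\phi(x')-\phi(u))+(1-\beta)H^2G(x')\big]\\&\qquad\le\|x-u\|^2-2h(\phi(x)-\phi(u))+h^2G(x).\end{aligned}\tag{6}$$

A block with defect $\beta$ also has every larger defect.

**Lemma 3.** *For every $M\ge1$ and $\beta_0\in(0,1)$, there are $\zeta$ and $C_0$, depending only on $M$ and $\beta_0$, such that every singleton block $(H)$ with $t\le H\le Mt$ has defect $\beta_0$.*

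The weight $h$ preceding the block may be arbitrarily large here. The proof is in Appendix E.

### 5.2 Joining Blocks

**Lemma 4.** *Let $B_1,B_2$ have sizes $H_1,H_2$ and defects $\beta_1,\beta_2$. For $t\le h<H_2$, put*

$$H=H_1+h+H_2,\qquad a=\frac{H_1}H,\qquad b=\frac h{H_2},\qquad\omega=\frac{(1-a^2)b^2}{1-b^2}.$$

*If $\omega\le(1-\beta_1)a^2$, then $(B_1,h,B_2)$ has defect $\beta_2+a^2-\omega$.*

*Proof.* Condition on the point $x$ reached at the end of $B_1$, and let $x'$ be the final point. Inequality (6) for $B_2$ says that, for all $u$,

$$\mathbb E\|x'-u\|^2-\|x-u\|^2+(h+H_2)\big(\phi(x)+\mathbb E\phi(x')-2\phi(u)\big)+\mathcal R\le0,\tag{7}$$

where

$$\mathcal R=(H_2-h)\big(\mathbb E\phi(x')-\phi(x)\big)+(1-\beta_2)H_2^2\,\mathbb EG(x')-h^2G(x).$$

Add (7) for $u=x$ and for $u=\mathbb Ex'$. This gives

$$2\mathbb E\|x'-\mathbb Ex'\|^2+2(h+H_2)\big(\mathbb E\phi(x')-\phi(\mathbb Ex')\big)+2\mathcal R\le0 .$$

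By Jensen's inequality, $\mathcal R\le0$. Hence (7) remains true with $\mathcal R$ replaced by $\lambda\mathcal R$, where

$$\lambda=\frac{H+H_1}{H_2-h}=\frac{H^2-H_1^2}{H_2^2-h^2}\ge1 .$$

Since $\lambda H_2^2=(1-a^2+\omega)H^2$ and $\lambda h^2=\omega H^2$, the resulting inequality is

$$\begin{aligned}&\mathbb E\big[\|x'-u\|^2+2H(\phi(x')-\phi(u))+(1-\beta_2)(1-a^2+\omega)H^2G(x')\big]\\&\qquad\le\|x-u\|^2+2H_1(\phi(x)-\phi(u))+\omega H^2G(x).\end{aligned}$$

By hypothesis, $\omega H^2\le(1-\beta_1)H_1^2$. We may therefore average over $x$ and bound the right side by (6) for $B_1$. Finally, $(1-\beta_2)(1-a^2+\omega)\ge1-\beta_2-a^2+\omega$ because $\omega\le a^2$. ∎

In a plain silver recursion, the defect bound of Lemma 4 grows geometrically with the depth. We keep it bounded by inserting runs of very unbalanced joins, whose total cost is small.

**Lemma 5.** *For every $\alpha\in(\alpha_*,1)$, there are $M\ge1$ and $\beta_0\in(0,1)$, depending only on $\alpha$, with the following property. Suppose that all singletons $(H)$ with $t\le H\le Mt$ have defect $\beta_0$. Then for every $H\ge t$ there is a block of size $H$ and defect $\frac12$ with at most $2(H/t)^\alpha-1$ entries. The block depends only on $\alpha$, $t$ and $H$.*

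Appendix F gives the construction.

### 5.3 The Accelerated Rate

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\mu>0$, and let $\alpha\in(\alpha_*,1)$ and $p\in(0,1]$. There is a periodic sequence of weights, depending only on $\alpha,\delta,\mu,p$, for which Algorithm 1 with stepsizes (5) has the following guarantee. For $0<\varepsilon<R^2$, let $K$ be the iteration count after $N=\lceil\log_2(R^2/\varepsilon)\rceil$ periods. Then*

$$\mathbb E\operatorname{dist}(x_K)^2\le\varepsilon,\qquad\mathbb EK\le\frac{C_\alpha}p\,(1+\kappa\sqrt p)^\alpha N,$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Take $M,\beta_0$ from Lemma 5, and then $\zeta,C_0$ from Lemma 3. Let $B$ be the block of Lemma 5 with size $H=6\zeta^{-2}(\mu^{-1}+\eta)\ge t$. One period consists of the weights $(t,B)$.

Apply (6) with $h=t$ and with $u$ the projection of $x$ onto $X_*$. By Fact 2 in Appendix A, $t^2G(x)\le2\zeta^{-2}\operatorname{dist}(x)^2$, and

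$$\frac{H}{\mu^{-1}+\eta}\,\mathbb E\operatorname{dist}(x')^2\le2H\,\mathbb E[\phi(x')-f^*]\le3\zeta^{-2}\operatorname{dist}(x)^2 .$$

Each period therefore halves the expected squared distance, whatever the epoch lengths are.

A period contains at most $2(H/t)^\alpha$ active epochs, where $H/t=6\sqrt2\,\zeta^{-4}\kappa\sqrt p+6\zeta^{-1}$. Each active epoch costs at most $2/p$ iterations in expectation. ∎

**Remark 2.** With $p=1/n$ and $\alpha=0.787$, the expected communication complexity is $\widetilde O(n+n^{0.607}\kappa^{0.787})$. At $\kappa=n$, both earlier analyses of L-SVRP give $n^2$, SVRS and Corollary 1 give $n^{1.5}$, and Theorem 3 gives $n^{1.394}$.

**Remark 3.** Our constant $C_\alpha$ is very large, so Theorem 3 is an asymptotic result. We do not know whether $\alpha_*$ is the best exponent that stepsize schedules can achieve for L-SVRP.

## References

- Z. Allen-Zhu (2018). Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.
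- J. M. Altschuler and P. A. Parrilo (2025). Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*.
- L. Bai and B. Zhou (2026). Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.
- H. H. Bauschke and P. L. Combettes (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
- J. Bok and J. M. Altschuler (2024). Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
- E. Gasanov and P. Richtárik (2024). Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619.
- B. Grimmer, K. Shu and A. L. Wang (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
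- Y. Jeong and Y. Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- X. Jiang, A. Rodomanov and S. U. Stich (2024). Federated optimization with doubly regularized drift correction. arXiv:2404.08447.
- A. Khaled and C. Jin (2023). Faster federated optimization under second-order similarity. *ICLR*. arXiv:2209.02257.
- D. Lin, Y. Han, H. Ye and Z. Zhang (2023). Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504.
- P. Richtárik, A. Sadiev and Y. Demidovich (2024). A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.
- C. Traoré, V. Apidopoulos, S. Salzo and S. Villa (2023). Variance reduction techniques for stochastic proximal point algorithms. arXiv:2308.09310.
- P. Vernimmen and F. Glineur (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.
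- B. Wang, S. Ma, J. Yang and D. Zhou (2024). Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. arXiv:2410.08890.
- R. Wang (2026). Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.
- Y. Ye and K. Liu (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Z. Zhang and R. Jiang (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

## A Auxiliary facts

The following facts are standard; see Bauschke and Combettes (2011).

**Fact 1.** Let $g$ be convex and differentiable, and let $\gamma>0$. The map $\operatorname{prox}_{\gamma g}$ is nonexpansive, and $x^+=\operatorname{prox}_{\gamma g}(x)$ if and only if $x^++\gamma\nabla g(x^+)=x$. For all $u$,

$$\|x^+-u\|^2+\|x^+-x\|^2+2\gamma(g(x^+)-g(u))\le\|x-u\|^2 .$$

**Fact 2.** The envelope $\phi$ is convex, its gradient is $1/\eta$-Lipschitz, and it has the same minimizers and minimum value as $f$. With $z=\operatorname{prox}_{\eta f}(x)$,

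$$\nabla\phi(x)=\frac{x-z}\eta=\nabla f(z),\qquad\|\nabla\phi(x)\|\le\|\nabla f(x)\| .$$

If $\mu>0$, Assumption 2 and the Cauchy–Schwarz inequality also give

$$\phi(x)-f^*\ge\frac\mu2\operatorname{dist}(z)^2+\frac{\|x-z\|^2}{2\eta}\ge\frac{\operatorname{dist}(x)^2}{2(\mu^{-1}+\eta)} .$$

## B Proof of Lemma 1

Let $g_i(v)=f_i(v)-\langle\nabla\psi_i(w),v\rangle$. These functions are convex, their average is $f$, and $x^+=\operatorname{prox}_{\gamma g_i}(x)$. Also $\nabla g_i(y)=\nabla f(y)+e_i$, where $e_i=\nabla\psi_i(y)-\nabla\psi_i(w)$ satisfies

$$\mathbb Ee_i=0,\qquad\mathbb E\|e_i\|^2\le\delta^2\|y-w\|^2 .$$

Insert $g_i(x^+)\ge g_i(y)+\langle\nabla g_i(y),x^+-y\rangle$ into Fact 1 and average over $i$:

$$\mathbb E\|x^+-u\|^2+2\gamma(f(y)-f(u))\le\|x-u\|^2-\mathbb E\big[\|x^+-x\|^2+2\gamma\langle\nabla g_i(y),x^+-y\rangle\big].$$

For $y=\bar x$, the last expectation is at least

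$$V+2\gamma\mathbb E\langle e_i,x^+-\bar x\rangle\ge\tfrac12V-2\gamma^2\mathbb E\|e_i\|^2 .$$

This proves (2).

For general $y$, completing the square in $x^+-x$ shows that the bracket is at least $2\gamma\langle\nabla g_i(y),x-y\rangle-\gamma^2\|\nabla g_i(y)\|^2$. Averaging over $i$ proves (3). ∎

## C Proof of Theorem 1

Apply (2) twice, with $u$ the projection of $x_k$ onto $X_*$ and with $u=z_k$. Adding the results and using Lemma 2 gives

$$\begin{aligned}\mathbb E_k\Lambda_{k+1}-\Lambda_k\le{}&-\gamma F(\bar x_{k+1})-\gamma F(z_k)-\Big(1-\frac p2\Big)V_k-pY_k-\frac p2W_k\\&+4\gamma^2\delta^2\|\bar x_{k+1}-w_k\|^2 .\end{aligned}$$

We have $4\gamma^2\delta^2\le p/4$. By Young's inequality, $\|\bar x_{k+1}-w_k\|^2\le3Y_k+\frac32W_k$. Hence $\mathbb E_k\Lambda_{k+1}\le\Lambda_k-\mathcal D_k$, where

$$\mathcal D_k:=\gamma F(\bar x_{k+1})+\gamma F(z_k)+\frac12V_k+\frac p4Y_k+\frac p8W_k .$$

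This proves the first claim.

If $\mu>0$, then

$$\mathbb E_k\operatorname{dist}(x_{k+1})^2\le\operatorname{dist}(\bar x_{k+1})^2+V_k\le\frac2\mu F(\bar x_{k+1})+V_k .$$

Together with Lemma 2, this yields

$$\mathbb E_k\Lambda_{k+1}\le\Big(\frac2\mu+3\gamma\Big)F(\bar x_{k+1})+\frac{3\gamma}pF(z_k)+\frac52V_k+Y_k+\frac12W_k\le\frac{\mathcal D_k}r,$$

where the last step compares coefficients term by term. Therefore $(1+r)\mathbb E_k\Lambda_{k+1}\le\Lambda_k$. ∎

## D Proof of Theorem 2

Let $\mathbf A_i=\nabla^2f_i$, $\mathbf A=\nabla^2f$ and $\mathbf Q_i=(\mathbf I+\gamma\mathbf A_i)^{-1}$. The matrix $\mathbf A$ is diagonal, and a step of the method reads

$$x^+-w=\mathbf Q_i(x-w-\gamma\mathbf Aw).\tag{8}$$

Put $\ell=\delta\sqrt p$, $c=1+\gamma\mu$ and $\lambda=\gamma(\mu+\ell)$. The $v$-coordinate of $x_K$ is $c^{-K}$. On the coordinates $(s,y)$,

$$\mathbf I+\gamma\mathbf A_i=\begin{pmatrix}c+\gamma\ell&\gamma\delta\sigma_i^\top\\\gamma\delta\sigma_i&(c+\gamma\ell/p)\mathbf I_2\end{pmatrix}.$$

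Block inversion gives $(\mathbf Q_i)_{ss}=q$ and $(\mathbf Q_i)_{ys}=-\nu\sigma_i$, where

$$\frac1q=c+\frac{c\gamma\ell}{c+\gamma\ell/p},\qquad\nu=\frac{q\gamma\delta}{c+\gamma\ell/p}>0 .$$

In particular, $0<1/q-1\le p+2\gamma\mu$. Since $\sum_i\sigma_i=0$, the average of the $\mathbf Q_i$ is block diagonal in $(s,y,v)$.

Write $s(x)$ for the first coordinate of $x$. By (8), after $j$ steps from $x=w$ with fixed reference point $w$, the mean first coordinate is $(1-\theta_j)s(w)$. Here $\theta_0=0$, and for $j\ge1$,

$$\theta_j=\lambda\sum_{l=1}^jq^l=\lambda\,\frac{1-q^j}{1/q-1}\ge\frac{\gamma(\mu+\ell)}{1/j+p+2\gamma\mu}.\tag{9}$$

The last step uses Bernoulli's inequality $q^{-j}\ge1+j(1/q-1)$.

**Part (a).** The hypothesis says $\ell\ge8\mu$. Let $J=\min\{K,\lceil1/(2p)\rceil\}$. Then $p\le1/J$ and $(1-p)^{J-1}\ge\frac12$.

*Case $\gamma\ell J\le10$.* We have

$$2\gamma\mu K\le\frac{20\mu}{\ell}\max\{1,2pK\}\le\frac52+\frac{40K\sqrt p}\kappa .$$

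The claim follows from $\|x_K\|^2\ge c^{-2K}\ge e^{-2\gamma\mu K}$, since $\|x_0\|^2=2$ and $e^{-5/2}\ge2/25$.

*Case $\gamma\ell J>10$.* For $j\ge J$,

$$\tfrac52\big(1/j+p+2\gamma\mu\big)\le5/J+5\gamma\mu\le\gamma(\mu+\ell).$$

By (9), $\theta_j\ge\frac52$, and so $(1-\theta_j)^2\ge2$.

Let $a_k=\mathbb Es(x_k)^2$ and $b_k=\mathbb Es(w_k)^2$. For $k\ge J$, consider the event that none of the $J-1$ iterations $k-J,\dots,k-2$ refreshes. It has probability at least $\frac12$ and is independent of $w_{k-J}$.

On this event, $x_k$ results from at least $J$ steps that start at $w_{k-J}$ and use it as their reference point. Given all coins, the indices of those steps are independent of $w_{k-J}$. Conditioning on the coins and on $w_{k-J}$, and applying Jensen's inequality, we obtain

$$a_k\ge\tfrac12\cdot2\,b_{k-J}=b_{k-J}.$$

We also have $b_0=1$ and $b_k=(1-p)b_{k-1}+pa_k$. Thus $b_k\ge(1-p)^k\ge\frac12$ for $k<J$, and induction extends the bound $b_k\ge\frac12$ to all $k$. Hence $\mathbb E\|x_K\|^2\ge a_K\ge\frac12$, which implies the claim.

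**Part (b).** Condition on the event that the first $K-1$ iterations do not refresh. Then $w_{K-1}=x_0$. The mean of $x_{K-1}-x_0-\gamma\mathbf Ax_0$ has $y$-part zero and $s$-part $-(\theta_{K-1}+\lambda)$.

Given also $i_{K-1}=i$, equation (8) shows that the $y$-part of $x_K$ has mean $\nu(\theta_{K-1}+\lambda)\sigma_i$. By Jensen's inequality, $\mathbb E\|x_K\|^2\ge\nu^2\lambda^2(1-p)^{K-1}$. ∎

## E Proof of Lemma 3

In this proof, $O(\cdot)$ hides constants that depend only on $M$. Take $\zeta\le1/(2M)$ and put $\theta=\Delta H$. For $h\ge t$ and $t\le H\le Mt$,

$$\Delta\eta=\zeta^3,\qquad\eta\le\zeta h,\qquad H\le Mh,\qquad H/\eta\le M/\zeta,\qquad\theta\le M\zeta^2\le\zeta .$$

Every active epoch satisfies $\delta^2/T\le\Delta^2$. Let $z=\operatorname{prox}_{\eta f}(x)$ and $g=\|\nabla\phi(x)\|=\|\nabla f(z)\|$, so that $\|x-z\|=\eta g$.

**Step 1: the epoch of weight $h$.** Denote its iterates by $x_0=x,\dots,x_T=v$, and let $\gamma=h/T$. Put $r_k=(\mathbb E\|x_k-z\|^2)^{1/2}$. Inequality (3) with $u=y=z$ gives

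$$r_{k+1}^2\le(r_k+\gamma g)^2+\gamma^2\delta^2\eta^2g^2 .$$

By induction, and since $\sqrt T\gamma\delta\le h\Delta$,

$$r_k\le(\eta+k\gamma+\sqrt k\,\gamma\delta\eta)\,g\le(k\gamma+2\zeta h)\,g .$$

In particular, $\mathbb E\|v-z\|^2\le9h^2g^2$.

Now sum (3) with $y=z$ and arbitrary $u$. The error terms total at most

$$\sum_{k=0}^{T-1}(2\gamma gr_k+\gamma^2g^2)+\zeta^6h^2g^2\le(1+5\zeta)h^2g^2 .$$

Since $f(z)=\phi(x)-\eta g^2/2$, we conclude that

$$\mathbb E\|v-u\|^2+2h(\phi(x)-f(u))\le\|x-u\|^2+(1+6\zeta)h^2g^2 .\tag{10}$$

**Step 2: the epoch of weight $H$.** Condition on $v$. Now let $x_0=v,\dots,x_T=x'$ denote the iterates of this epoch, and let $\gamma=H/T$. We compare them with the exact proximal sequence

$$y_0=v,\qquad y_k=\operatorname{prox}_{\gamma f}(y_{k-1}).$$

By nonexpansiveness, $\rho_k:=\|y_{k-1}-y_k\|=\gamma\|\nabla f(y_k)\|$ is nonincreasing. Since $z=\operatorname{prox}_{\gamma f}(z+\gamma\nabla f(z))$, we also have $\|y_k-z\|\le\|y_{k-1}-z\|+\gamma g$. Hence, for $k\le T$,

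$$\|y_k-v\|\le D:=2\|v-z\|+Hg .$$

Inequality (3) with $y=y_k$ and $w=v$, together with $\gamma^2\delta^2\le\theta^2/T$, gives

$$\begin{aligned}\mathbb E\|x_k-u\|^2+2\gamma(f(y_k)-f(u))\le{}&\mathbb E\|x_{k-1}-u\|^2-\rho_k^2+\theta^2D^2/T\\&-2\,\mathbb E\langle y_{k-1}-y_k,\;x_{k-1}-y_{k-1}\rangle .\end{aligned}\tag{11}$$

For $u=y_k$, the right side equals $\mathbb E\|x_{k-1}-y_{k-1}\|^2+\theta^2D^2/T$. Therefore

$$\mathbb E\|x_k-y_k\|^2\le k\theta^2D^2/T .\tag{12}$$

Consequently, the last term of (11) is at most

$$2\rho_k\theta D\sqrt{(k-1)/T}\le\theta(2k-1)\rho_k^2+\theta D^2/T .$$

Convexity gives $\gamma(f(y_{k-1})-f(y_k))\ge\rho_k^2$, so

$$\gamma\sum_{k=1}^T\big(f(y_k)-f(y_T)\big)\ge\sum_{k=1}^T(k-1)\rho_k^2 .$$

Moreover, $\sum_{k=1}^T(2k-1)\rho_k^2\ge T^2\rho_T^2=H^2\|\nabla f(y_T)\|^2$. Summing (11) for fixed $u$ now yields

$$\mathbb E\|x'-u\|^2+2H(f(y_T)-f(u))+(1-\theta)H^2\|\nabla f(y_T)\|^2\le\|v-u\|^2+2\theta D^2 .\tag{13}$$

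**Step 3: passing from $y_T$ to $x'$.** The definition of $\phi$, Fact 2 and Young's inequality give

$$\phi(x')\le f(y_T)+\frac{\|x'-y_T\|^2}{2\eta},\qquad(1-\zeta)\|\nabla\phi(x')\|^2\le\|\nabla f(y_T)\|^2+\frac{\|x'-y_T\|^2}{\zeta\eta^2}.$$

By (12), substituting these into (13) adds an error of at most

$$\Big(\frac H\eta+\frac{H^2}{\zeta\eta^2}\Big)\theta^2D^2=O(\zeta)D^2 .$$

Step 1 shows that $\mathbb ED^2=O(h^2g^2)$. Averaging over $v$ and adding (10), we obtain, for all $u$,

$$\begin{aligned}&\mathbb E\big[\|x'-u\|^2+2H\phi(x')+(1-2\zeta)H^2\|\nabla\phi(x')\|^2\big]\\&\qquad\le\|x-u\|^2-2h\phi(x)+2(h+H)f(u)+(1+O(\zeta))h^2g^2 .\end{aligned}\tag{14}$$

**Step 4: passing from $f(u)$ to $\phi(u)$.** Given $u$, apply (14) at $\hat u=\operatorname{prox}_{\eta f}(u)$. Replacing $\hat u$ by $u$ in the two squared distances costs

$$2\,\mathbb E\langle x-x',u-\hat u\rangle\le\frac{h+H}\eta\|u-\hat u\|^2+\frac\eta{h+H}\,\mathbb E\|x-x'\|^2 .$$

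The first term combines with $2(h+H)f(\hat u)$ to give $2(h+H)\phi(u)$.

For the second term, the triangle inequality along $x,z,v,y_T,x'$ gives $\mathbb E\|x-x'\|^2=O(h^2g^2)$, and $\eta/(h+H)\le\zeta$. Thus (14) holds with $\phi(u)$ in place of $f(u)$, and with last term $(1+C\zeta)h^2g^2$ for some constant $C=C(M)$.

Set $C_0=1+C\zeta$. Choose $\zeta$ so small that $C_0\le2$ and $(1-\beta_0)C_0\le1-2\zeta$. This gives (6) with $\beta=\beta_0$. ∎

## F Proof of Lemma 5

Measure all weights in units of $t$. A block assembled from $N$ singletons by Lemma 4 has $2N-1$ entries. It therefore suffices to prove the following claim.

> For every $H\ge1$, some block of size $H$ and defect $\frac12$ can be assembled from at most $H^\alpha$ singletons.

**Constants.** Let $a_0=\sqrt2-1$. Since $\alpha>\alpha_*$, we have $2a_0^\alpha<1$. Choose $\bar\beta\in(0,\frac1{10}]$ so that $a_1:=a_0/(1-\bar\beta)$ satisfies $2a_1^\alpha<1$; note that $a_1<\frac12$. Then choose an integer $m\ge1$ with

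$$300\,\bar\beta^{-1/4}(2a_1^\alpha)^m\le1 .\tag{15}$$

Finally, set

$$\underline\beta=(3/5)^m\bar\beta,\qquad\beta_0=\underline\beta/2,\qquad S=36/\underline\beta,\qquad M=S/a_0^m\ge2S .$$

For $H\le M$, a singleton proves the claim. We proceed by induction over dyadic ranges. Let $H>M$, and assume the claim for all sizes in $[1,H/2]$.

**Step 1: blocks with small defect.** Let $H'\in[S,H/2]$ and $\beta\in[\underline\beta,\bar\beta]$. We construct a block of size $H'$ and defect $\beta$ from at most $6\beta^{-1/4}(H')^\alpha$ singletons.

Write $H'=2^I\ell$, with an integer $I\ge0$ and $\ell\in[S,2S)$. Start from the singleton $(\ell)$. For $i=0,\dots,I-1$, put

$$N_i=\lceil8/\beta\rceil\,2^{\min\{i,I-i\}},\qquad\tau_i=2^i\ell/N_i\ge S\beta/9\ge4 .$$

In stage $i$, we double the size of the current block by applying Lemma 4 exactly $N_i$ times. Each time, $B_2$ is the current block, $h=\tau_i/4$, and $B_1$ is the block of size $3\tau_i/4$ and defect $\frac12$ supplied by the induction hypothesis.

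In each of these joins, $1\le h<H_2$ and $H_2\ge N_i\tau_i$. Hence $a\le1/N_i$ and

$$\frac ba=\frac{H_2+\tau_i}{3H_2}\le\frac12 .$$

It follows that $\omega\le b^2\le a^2/2$. The join is therefore valid, and it raises the defect by at most $N_i^{-2}$. The final defect is at most

$$\beta_0+\sum_{i=0}^{I-1}\frac1{N_i}\le\frac\beta2+\frac{3\beta}8\le\beta .$$

Since $\alpha>3/4$, the number of singletons is at most

$$1+\sum_{i=0}^{I-1}N_i^{1-\alpha}(2^i\ell)^\alpha\le1+\Big(\frac9\beta\Big)^{1/4}(H')^\alpha\sum_{j\ge1}2^{-j(2\alpha-1)}\le6\beta^{-1/4}(H')^\alpha .$$

**Step 2: nearly balanced joins.** Build a complete binary tree of depth $m$. Each node carries a size and a target defect, and the root carries $(H,\bar\beta)$. For a node $(H',\beta)$, put

$$\beta_1=\min\{2\beta,\bar\beta\},\qquad\beta_2=\tfrac35\beta .$$

Take $a=a_0$. As $b$ runs from $0$ to $a_0$, the quantity $\omega$ increases from $0$ to $a_0^2$. Choose $b$ so that $\omega=(1-\beta_1)a_0^2$. The children are $(H_1,\beta_1)$ and $(H_2,\beta_2)$, joined by the weight $h$, where

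$$H_1=a_0H',\qquad H_2=\frac{1-a_0}{1+b}H',\qquad h=bH_2 .$$

Since $\omega\le b^2$, we have $(1-\bar\beta)a_0\le b\le a_0$. The identity $(1-a_0)/(1+a_0)=a_0$ then shows that both children have sizes in $[a_0H',a_1H']$.

Thus the nodes at depth $m$ have sizes in $[a_0^mH,a_1^mH]\subset[S,H/2]$ and targets in $[\underline\beta,\bar\beta]$. All joining weights satisfy $1\le S/3\le h<H_2$.

Realize the nodes at depth $m$ by Step 1, and join upward by Lemma 4. Every node meets its target, because $a_0^2<\frac15$ gives

$$\beta_2+a_0^2-\omega=\beta_2+a_0^2\beta_1\le\tfrac35\beta+\tfrac25\beta=\beta .$$

In particular, the root has defect $\bar\beta\le\frac12$.

**Step 3: counting.** Assign the number $\xi=(\bar\beta/\beta)^{1/4}$ to a node with target $\beta$. The mean of $\xi$ over its two children is

$$\tfrac12\Big(\max\{2^{-1/4}\xi,1\}+(5/3)^{1/4}\xi\Big)\le0.99\,\xi+\tfrac12 .$$

The root has $\xi=1$, so the mean of $\xi$ at every depth is at most $50$. By Step 1 and (15), the total number of singletons is at most

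$$2^m\cdot50\cdot6\,\bar\beta^{-1/4}(a_1^mH)^\alpha\le H^\alpha .$$

This completes the induction. ∎
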